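\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\epsilon}

\title{Testing correlation under an arbitrary set of alignments:\\
a converse to the conditional second moment method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

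\begin{abstract}
Two sparse binary arrays are either independent or correlated along an unknown alignment of their entries. For graphs aligned by a vertex permutation, Wu, Xu and Yu found that the second moment of the likelihood ratio misses the detection threshold by an unbounded factor, and they repaired it by conditioning on the intersection graph. We prove that this repair always works. For an arbitrary set of alignments and any parent density at most $1/2$, one combinatorial capacity bounds the minimax testing error from both sides and determines the threshold up to a universal constant.

When the alignments form a group, detection is impossible precisely when the intersection graph lies in a monotone class with few unlabeled members, again up to constants. We also give a formula that involves no optimization. The two bounds can be made to agree in the density of the intersection graph within a factor $1-\eps$, so they also yield sharp thresholds.

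The main step turns the failure of every such conditioning argument into a test. It rests on a comparison inequality, uniform in the density, which bounds a smoothed square of signed subgraph counts from below by an increasing function of the intersection graph.
\end{abstract}

\tableofcontents

\section{Introduction}

To decide whether two data sets are related, one usually has to know which entry of the first corresponds to which entry of the second. Often one knows only that the correspondence belongs to some set, and that set depends on the application.
\begin{itemize}
\item For anonymized graphs or hypergraphs, it consists of the maps induced by vertex permutations, possibly constrained by side information.
\item For networks that share only some of their users, it consists of partial maps.
\item For a shuffled collection of small graphs, both the graphs and the vertices within each graph are permuted.
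\item For sequences subject to insertions and deletions, it consists of order-preserving partial maps.
\end{itemize}
The following problem contains all of these cases. Fix finite index sets $I$ and $I'$. An \emph{alignment} is an injection $g\colon D_g\to I'$ defined on a subset $D_g\subset I$. Fix a parent density $p\in(0,1)$ and subsampling probabilities $s_1,s_2\in(0,1]$, and put
\[
q_1=ps_1,\qquad q_2=ps_2,\qquad t=s_1s_2,\qquad r=pt .
\]

\begin{problem}[Testing correlation under hidden alignment]\label{prob:main}
Let $\cG$ be a nonempty set of alignments. We observe $A\in\{0,1\}^I$ and $B\in\{0,1\}^{I'}$, with i.i.d.\ $\mathrm{Bern}(q_1)$ and i.i.d.\ $\mathrm{Bern}(q_2)$ entries respectively. Under the null law $\cQ$, the two arrays are independent. Under the law $\cP_g$, the pairs $(A_i,B_{g(i)})$, $i\in D_g$, and the remaining entries are mutually independent, and each pair equals $(1,1)$ with probability $r$. The task is to test $\cQ$ against $\{\cP_g:g\in\cG\}$.
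\end{problem}

Thus each aligned pair is obtained by subsampling a common $\mathrm{Bern}(p)$ parent twice. We keep the language of graphs and call
\[
H_g=\{i\in D_g: A_i=B_{g(i)}=1\}
\]
the \emph{intersection graph}. Under $\cP_g$ it has the law of $K_r$, where $K_u$ denotes a random subset of $D_g$ that contains each element independently with probability $u$.

\begin{definition}[Risk, strong and weak detection]
The minimax risk is
\[
R=\min_{\varphi}\Big\{\E_{\cQ}\varphi+\max_{g\in\cG}\E_{\cP_g}(1-\varphi)\Big\},
\]
where $\varphi$ ranges over $[0,1]$-valued functions of $(A,B)$. Along a sequence of problems, \emph{strong detection} is possible if $R\to0$, and \emph{weak detection} is impossible if $R\to1$.
\end{definition}

Wu, Xu and Yu \cite{WXY} studied the case where $\cG$ is the symmetric group $S_n$ acting on pairs and $s_1=s_2=s$. There the second moment of the likelihood ratio explodes at $s^2\asymp\log n/n$. For polynomially small $p$, however, detection requires $s^2\gtrsim 1\wedge\frac1{np}$. They closed this gap by conditioning the intersection graph to be a pseudoforest and enumerating the pseudoforests that are unions of edge orbits. Ding and Du \cite{DD} and Feng \cite{Feng} obtained sharp constants by other conditionings. In each case the conditioning was designed for the model and then compared with a separately designed test.

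We show that the agreement between the two is a general fact. Whatever the set $\cG$, either some conditioning of this kind proves that detection is impossible, or a test succeeds once the correlation is multiplied by a constant.

\subsection{Main results}

A \emph{monotone class} is a nonempty family of sets that is closed under taking subsets. A \emph{conditioning scheme} is a probability distribution $\pi$ on pairs $(g,\cF)$, where $g\in\cG$ and $\cF$ is a monotone class of subsets of $D_g$. It specifies both a prior on the alignment and an event $\{H_g\in\cF\}$ to condition on.

\begin{definition}[Capacity]
For $r\in(0,1)$ and $t>0$, the \emph{mass} and the \emph{energy} of a scheme are
\[
\mathsf M_r(\pi)=\Prob(K_r\in\cF),\qquad
\mathsf E_t(\pi)=\E\sum_{J\in\cF\cap\tilde\cF}t^{|J|}\,\ind{g(J)=\tilde g(J)},
\]
where $(g,\cF)$ and $(\tilde g,\tilde\cF)$ are independent draws from $\pi$. The \emph{capacity} of $\cG$ is
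\[
\Cp(r,t)=\max_\pi\frac{\mathsf M_r(\pi)^2}{\mathsf E_t(\pi)}.
\]
\end{definition}

The empty set contributes $1$ to the energy, so $0<\Cp\le1$. The capacity is continuous and nonincreasing in each argument. The condition $g(J)=\tilde g(J)$ says that $J$ is a union of orbits of $g^{-1}\circ\tilde g$. For pseudoforests, the energy is therefore a version of the orbit generating function of \cite{WXY}.

For $\eps\in(0,1)$, define
\begin{equation}\label{eq:params}
r_\eps=(1-\eps)\,r,\qquad t_\eps=c_\eps\, t,\qquad c_\eps=10^{-10}\eps^6(1-p)^2 .
\end{equation}

\begin{theorem}[Arbitrary alignments]\label{thm:main}
For every $\cG$, all $p,s_1,s_2$, and every $\eps\in(0,1)$,
\[
1-\sqrt{1-\Cp(r,t)}\;\le\;R\;\le\;\Cp(r_\eps,t_\eps)^{1/3}.
\]
\end{theorem}

The lower bound is the argument of \cite{WXY}, carried out in general. Our main contribution is the upper bound. Each bound tends to $0$ or $1$ when its capacity does, so the theorem covers both strong and weak detection.

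\begin{corollary}[The threshold]\label{cor:threshold}
Let $p\le1/2$, and let $t_*$ be the largest $u\in(0,1]$ with $\Cp(pu,u)\ge1/2$. For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that
\[
s_1s_2\le t_*/C_\eta\ \Longrightarrow\ R\ge1-\eta,
\qquad\qquad
s_1s_2\ge C_\eta t_*\ \Longrightarrow\ R\le\eta .
\]
\end{corollary}

Two consequences hold for every $\cG$, up to universal constants. First, the subsampling probabilities matter only through their product. Second, $t_*$ is nonincreasing in $p$, so on $(0,1/2]$ a denser parent never makes detection harder. The non-monotonicity in $p$ observed in \cite{WXY} is thus always a constant-factor effect in this range.

Now suppose that $I=I'$ and that $\cG=G$ is a group of permutations of $I$. Then $R=1-\mathrm{TV}(\cP,\cQ)$, where $\cP$ is the uniform mixture of the laws $\cP_g$, because the likelihood ratio test has the same power at every $g$. We call the orbit $GJ=\{g(J):g\in G\}$ of a set $J\subset I$ an \emph{unlabeled set}. For a $G$-invariant monotone class $\cF$, let
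\[
\mathsf Z_\cF(t)=\sum_{k\ge0}\#\{\text{unlabeled $k$-element sets in }\cF\}\;t^k .
\]
A sequence of such classes is \emph{small at $(r,t)$} if $\Prob(K_r\in\cF)=\Omega(1)$ and $\mathsf Z_\cF(t)=O(1)$. It is \emph{negligible at $(r,t)$} if both quantities tend to $1$. Finally, define
\[
W_x(K)=\sum_{J\subset K}\frac{x^{|J|}}{|GJ|},\qquad
\Psi(u,x)=\E\,\frac1{W_x(K_{u\wedge1})}.
\]

\begin{theorem}[Arbitrary groups]\label{thm:group}
Fix $\eps\in(0,1)$ and consider any sequence of permutation groups and parameters.
\begin{enumerate}
\item[(a)] If there is a class that is small at $(r,t)$, then $R=\Omega(1)$. Conversely, if $R=\Omega(1)$, there is a class that is small at $(r_\eps,t_\eps)$. Both statements remain true with ``negligible'' in place of ``small'' and $R\to1$ in place of $R=\Omega(1)$.
\item[(b)] Every problem in the sequence satisfies
\[
1-\sqrt{1-\Psi\Big((1+\eps)r,\frac1{\eps p}\Big)^2}\;\le\;R\;\le\;\Psi\Big((1-\eps)r,\frac{c_\eps}{p}\Big)^{1/3}.
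\]
\end{enumerate}
\end{theorem}

Part (a) says that the only obstruction to detection is that the intersection graph lies in a monotone class with at most about $t^{-k}$ unlabeled members of each size $k$. Part (b) says that, up to constants, strong detection is possible if and only if
\[
\sum_{J\subset H_g}\frac{p^{-|J|}}{|GJ|}\longrightarrow\infty\quad\text{in probability under }\cP_g .
\]

The constant-factor loss in these theorems falls on $t$, while $r$ changes only by a factor $1\pm\eps$. They therefore give sharp thresholds whenever the capacity is much more sensitive to $r$ than to $t$. To illustrate this, let $\varrho(\lambda)$ be the limit in probability of the largest edge-to-vertex ratio among subgraphs of an Erd\H{o}s--R\'enyi graph with mean degree $\lambda$ \cite{AS}.

\begin{corollary}[Partially overlapping graphs]\label{cor:overlap}
Let $A,B$ be graphs on $[n]$, and let $\cG$ be induced by all bijections between two $m$-element vertex sets. Suppose that $m=n^{\beta+o(1)}$, $p=n^{-\alpha+o(1)}$ and $mps_1s_2=\lambda$, for constants $0<\alpha<\beta\le1$ and $\lambda>0$. Then $R\to1$ if $\varrho(\lambda)<(2-\beta)/\alpha$, and $R\to0$ if $\varrho(\lambda)>(2-\beta)/\alpha$.
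\end{corollary}

For $m=n$ this is the threshold of Ding and Du. In the next example, the threshold moves from the true threshold for one graph to the point where the unconditional second moment explodes.

\begin{corollary}[Shuffled collections of graphs]\label{cor:collection}
Let $A$ and $B$ each consist of $M$ graphs on $n$ vertices, and let $G=S_n\wr S_M$ permute the graphs and the vertices of each. Suppose that $p=n^{-\alpha}$, $\log M=n^{\beta+o(1)}$ and $s_1s_2=n^{-\tau}$, for constants $\alpha\in(0,1)$ and $\beta,\tau>0$. Put
\[
\tau_*=\max\{1-\alpha,\ \min\{\beta,1\}\}.
\]
Then $R\to1$ if $\tau>\tau_*$, and $R\to0$ if $\tau<\tau_*$.
\end{corollary}

\begin{remark}[Scope]
We have not optimized $c_\eps$. Because of this constant, the upper bound does not recover thresholds that depend on the exact value of $t$, such as those of \cite{WXY} for constant $p$, or Otter's constant \cite{MWXY,Feng}. Our test is not claimed to be computationally efficient.
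\end{remark}

\subsection{Test statistic and proof techniques}\label{sec:techniques}

Given real coefficients $f(J,J')$, indexed by $J\subset I$ and $J'\subset I'$ with $|J|=|J'|$, let
\[
F(x,y)=\sum_{J,J'}f(J,J')\prod_{i\in J}x_i\prod_{j\in J'}y_j .
\]
At the centered data, $F$ is a combination of products of signed subgraph counts. We add noise whose variance depends on the data. With independent standard normal variables $\xi_i,\xi_j'$ and a large constant $\gamma$, set
\begin{equation}\label{eq:noise}
X_i=A_i-q_1+\sqrt{\gamma(A_i+q_1)}\,\xi_i,\qquad
Y_j=B_j-q_2+\sqrt{\gamma(B_j+q_2)}\,\xi'_j .
\end{equation}
Our statistic is
\begin{equation}\label{eq:T}
T(A,B)=\E_{\xi,\xi'}\big[F(X,Y)^2\big].
\end{equation}
Its null mean is computed by orthogonality. The difficulty is to show that $T$ is large under every $\cP_g$, with no structure in $\cG$ from which to bound a variance. We proceed in three steps.
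\begin{itemize}
\item \emph{Duality.} If the capacity is small, a separating hyperplane supplies nonnegative coefficients that defeat all conditioning schemes at once.
\item \emph{Sprinkling.} For these coefficients, the diagonal sum $\sum_{J\subset K}f(J,g(J))$ is increasing in $K$. After a slight increase in the density of $K$, its reciprocal has small mean.
\item \emph{Comparison.} Under $\cP_g$, the statistic $\sqrt T$ dominates the diagonal sum in harmonic mean. The terms with $J'\ne g(J)$, which have both signs and may be far larger, are removed one aligned pair at a time.
\end{itemize}

Sparsity matters in the last step. In Gaussian space, reverse hypercontractivity bounds a smoothed statistic from below by a deterministic quantity. Here, noise applied to $A$ and $B$ separately can destroy common edges, but it creates them only by accident. If a subgraph is absent from the intersection graph, its contribution to the mean of $F$ cannot be recovered. Our lower bound is therefore random, and involves only the subgraphs that are present.

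\subsection{Connection to the literature}

\paragraph{Correlation detection.}
Table~\ref{tab:prior} lists the closest results. For graphs, general edge weights are studied in \cite{OPH} and unequal subsampling in \cite{AH}. Partially correlated and vertex-sampled graphs are studied in \cite{HSY,HY}, and Feng \cite{Feng} asks for the sharp threshold under partial correlation. Shuffled databases are treated in \cite{JWX}. Each of these works concerns a specific set of alignments. Averaging over the permutation converts sums over orbit graphs into counts of unlabeled graphs; this appears in \cite{Feng} for forests, and a related count is used in \cite{DD}. Tests built from products of subgraph counts were introduced in \cite{BCLSS} and, with signed counts, in \cite{MWXY}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
 & Alignments & Conditioning & Matching test\\ \hline
\cite{WXY}, sparse case & $S_n$ on pairs & pseudoforests & maximum overlap\\
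\cite{DD} & $S_n$ on pairs & no dense subgraph & densest common subgraph\\
\cite{Feng} & $S_n$ on pairs & forests & tree counts, or as in \cite{DD}\\
This paper & arbitrary & best monotone class & \eqref{eq:T}, obtained by duality
\end{tabular}
\caption{Conditional second moment bounds and the tests that match them.}
\label{tab:prior}
\end{table}

\paragraph{Converses to moment methods.}
Lyons \cite{Lyons} showed that a capacity determines percolation probabilities on trees, and Frankston, Kahn, Narayanan and Park \cite{FKNP} located the thresholds of increasing properties up to a logarithmic factor. These results are models for the form of Theorem~\ref{thm:main}. For Gaussian mean shifts, the recent preprint \cite{Blocks} compares the Hellinger affinity with the smallest unconditional second moment by a reverse H\"older inequality. Nagda and Wein \cite{NW} use added noise to turn a large moment ratio into a test in certain Gaussian models. In Problem~\ref{prob:main}, the unconditional second moment cannot give the threshold, by the example in \cite{WXY}.

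\paragraph{Tools.}
The idea of smoothing a statistic to control its negative moments comes from reverse hypercontractivity \cite{Borell,MOS,LHV}, although we use none of those inequalities. The coordinate-by-coordinate comparison is Lindeberg's method, as in \cite{MOO}. The change of measure in Lemma~\ref{lem:sprinkle} is the planting trick, in the form used in \cite{MNSZ}.

\subsection{Notation and paper organization}

Sums over $(J,J')$ run over $J\subset I$ and $J'\subset I'$ of equal size. A set function $\phi$ is \emph{decreasing} if $J\subset K$ implies $\phi(J)\ge\phi(K)$. We set $1/0=\infty$ and $a\wedge b=\min\{a,b\}$. For a scheme $\pi$, let $\omega(J,J')=\pi\{J\in\cF,\ g(J)=J'\}$, so that
\begin{equation}\label{eq:energy}
\mathsf E_t(\pi)=\sum_{J,J'}t^{|J|}\,\omega(J,J')^2 .
\end{equation}

Sections~\ref{sec:positive} and~\ref{sec:negative} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{sec:groups} proves Theorem~\ref{thm:group}, and Section~\ref{sec:examples} treats the two examples. The appendix proves an elementary inequality and Corollary~\ref{cor:threshold}.

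\section{Smoothed Polynomials for Detection}\label{sec:positive}

\subsection{Duality and sprinkling}

In this subsection, $r\in(0,1)$ and $t>0$ are arbitrary. Call an array $\nu(J,J')\ge0$ an \emph{$r$-certificate} if
\begin{equation}\label{eq:cert}
\sum_{J\subset D_g}\nu(J,g(J))\,\phi(J)\ \ge\ \E\,\phi(K_r)
\end{equation}
for every $g\in\cG$ and every decreasing $\phi\ge0$ on the subsets of $D_g$. Such a $\phi$ is a nonnegative combination of indicators of monotone classes, so it is enough to check \eqref{eq:cert} for those. The class $\{\emptyset\}$ shows that $\nu(\emptyset,\emptyset)>0$. Define
\[
\cost_t(\nu)=\sum_{J,J'}t^{-|J|}\,\nu(J,J')^2 .
\]

\begin{lemma}[Duality]\label{lem:dual}
$\Cp(r,t)$ is the minimum of $\cost_t(\nu)$ over all $r$-certificates $\nu$.
\end{lemma}

\begin{proof}
Let $\nu$ be a certificate and $\pi$ a scheme. Average \eqref{eq:cert}, with $\phi=\mathbf 1_\cF$, over $\pi$. By Cauchy--Schwarz and \eqref{eq:energy},
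\[
\mathsf M_r(\pi)\le\sum_{J,J'}\nu(J,J')\,\omega(J,J')\le\sqrt{\cost_t(\nu)\,\mathsf E_t(\pi)} .
\]
Hence $\kappa:=\Cp(r,t)\le\cost_t(\nu)$.

For the converse, attach to each pair $(g,\cF)$ the vector
\[
v_{g,\cF}(J,J')=\frac{t^{|J|/2}\,\ind{J\in\cF,\ g(J)=J'}}{\Prob(K_r\in\cF)} .
\]
The convex hull of these finitely many vectors consists exactly of the vectors $t^{|J|/2}\omega(J,J')/\mathsf M_r(\pi)$, as $\pi$ ranges over all schemes. Its point $v_*$ of least Euclidean norm therefore has $\|v_*\|^2=1/\kappa$. By minimality, $\langle v_*,v_{g,\cF}\rangle\ge1/\kappa$ for all $(g,\cF)$. Put $\nu(J,J')=\kappa\,t^{|J|/2}v_*(J,J')\ge0$. Then $\cost_t(\nu)=\kappa$, and
\[
\sum_{J\in\cF}\nu(J,g(J))=\kappa\,\Prob(K_r\in\cF)\,\langle v_*,v_{g,\cF}\rangle\ge\Prob(K_r\in\cF).\qedhere
\]
\end{proof}

\begin{lemma}[Sprinkling]\label{lem:sprinkle}
Let $\nu$ be an $r$-certificate, let $0<u\le1-r$, and let $g\in\cG$. Define
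\[
Z(K)=\sum_{J\subset K}\nu(J,g(J))\,u^{-|J|},\qquad K\subset D_g .
\]
Then $\E[1/Z(K_{r+u})]\le1$.
\end{lemma}

\begin{proof}
The function $Z$ is positive and increasing, so $\phi(J)=\E[1/Z(J\cup K_u)]$ is decreasing. The set $J\cup K_u$ has the law of $K_u$ conditioned to contain $J$. Therefore
\[
\sum_J\nu(J,g(J))\,\phi(J)
=\sum_J\nu(J,g(J))\,u^{-|J|}\;\E\,\frac{\ind{J\subset K_u}}{Z(K_u)}=1 .
\]
By \eqref{eq:cert}, $\E[1/Z(K_r\cup K_u)]\le1$ for independent $K_r$ and $K_u$. Their union has density at most $r+u$, and $1/Z$ is decreasing.
\end{proof}

\subsection{Removing the off-diagonal terms}

The next lemma removes a centered random vector $V$ and keeps a random vector $U$. The two may be dependent in any way, and $U$ may be rare and very large. The proof is in Appendix~\ref{app:hilbert}.

\begin{lemma}\label{lem:hilbert}
Let $0<\delta\le1/2$. Let $c$ be a vector in a real Hilbert space, and let $U,V$ be random vectors in it that take finitely many values, with $\E V=0$. Put
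\[
N=\|c+U+V\|^2+\frac{100}{\delta^2}\Big(\|U\|^2+\|V\|^2+\E\|V\|^2\Big).
\]
Then
\[
\E\,N^{-1/2}\ \le\ \frac{\delta}{\|c\|}+\E\,\frac{1-\delta}{\|c+U/(1-\delta)\|}.
\]
\end{lemma}

From here on, $r$ and $t$ are again the parameters of Problem~\ref{prob:main}. We will use the identities
\[
q_1q_2=pr=r^2/t .
\]

\begin{proposition}[Comparison]\label{prop:compare}
Let $0<\delta\le1/2$, $\gamma=3200/\delta^2$ and $\theta=(1-p)/(1-\delta)$. For any coefficients $f$, the statistic \eqref{eq:T} satisfies
\begin{equation}\label{eq:null}
\E_\cQ T\le\sum_{J,J'}f(J,J')^2\,(9\gamma^2q_1q_2)^{|J|}.
\end{equation}
Moreover, for every alignment $g$,
\begin{equation}\label{eq:planted}
\E_{\cP_g}T^{-1/2}\le\E\,\Big|\sum_{J\subset K_{(1-\delta)r}}f(J,g(J))\,\theta^{|J|}\Big|^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Under $\cQ$, the variables in \eqref{eq:noise} are independent and centered. We have $\E X_i^2=q_1(1-q_1)+2\gamma q_1\le3\gamma q_1$, and likewise $\E Y_j^2\le3\gamma q_2$. Distinct monomials are orthogonal, which gives \eqref{eq:null}.

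\emph{The replacement scheme.}
Fix $g$. Draw $(A,B)\sim\cP_g$ and, independently, $K=K_{(1-\delta)r}$. Write $\|\cdot\|$ for the $L^2$ norm over the Gaussian variables only, so that $T=\|F(X,Y)\|^2$.

Partition $I\sqcup I'$ into blocks: the pairs $\{i,g(i)\}$ with $i\in D_g$, and singletons. Attach the vector $(1,X_i,Y_{g(i)},X_iY_{g(i)})$ to a pair, and the vector $(1,X_i)$ or $(1,Y_j)$ to a singleton. Then $F(X,Y)$ is a multilinear form $\Phi$ in these vectors. One block at a time, replace the vector of a pair by $(1,0,0,\theta\ind{i\in K})$, and the vector of a singleton by $(1,0)$.

Before any replacement, $\E\|\Phi\|^{-1}$ is the left side of \eqref{eq:planted}. After all of them, it is the right side. So it suffices to show that no replacement increases it. Different blocks involve independent variables, so we may condition on the entries of $A$, $B$ and $K$ in all other blocks.

\emph{Replacing a pair.}
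Let the block be $\{i,j\}$ with $j=g(i)$. Then
\[
\Phi=c+aX_i+bY_j+dX_iY_j ,
\]
where $a,b,c,d$ are fixed square-integrable functions of the other Gaussian variables. Write
\[
\bar A=A_i-q_1,\qquad \bar B=B_j-q_2,\qquad u=A_i+q_1,\qquad u'=B_j+q_2,
\]
and note that $\bar A^2\le u$ and $\bar B^2\le u'$. Integrating over $\xi_i$ and $\xi'_j$ gives
\[
\|\Phi\|^2=\|c+a\bar A+b\bar B+d\bar A\bar B\|^2
+\gamma u\|a+d\bar B\|^2+\gamma u'\|b+d\bar A\|^2+\gamma^2uu'\|d\|^2 .
\]
We have $\|a+d\bar B\|^2\ge\frac12\|a\|^2-u'\|d\|^2$ and $\|b+d\bar A\|^2\ge\frac12\|b\|^2-u\|d\|^2$. Since $\gamma^2-2\gamma\ge\gamma/2$, it follows that
\begin{equation}\label{eq:S}
\|\Phi\|^2\ge\|c+U+V\|^2+\frac\gamma2\,S,
\qquad S=u\|a\|^2+u'\|b\|^2+uu'\|d\|^2 ,
\end{equation}
where
\[
U=(1-p)A_iB_j\,d,\qquad V=a\bar A+b\bar B+d\,\zeta,\qquad \zeta=\bar A\bar B-(1-p)A_iB_j .
\]
Here $\E\zeta=(r-q_1q_2)-(1-p)r=0$, so $\E V=0$. The values of $\zeta$ are as follows.
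\[
\begin{array}{c|cccc}
(A_i,B_j)&(0,0)&(1,0)&(0,1)&(1,1)\\ \hline
\zeta&q_1q_2&-q_2(1-q_1)&-q_1(1-q_2)&p-q_1-q_2+q_1q_2\\
\text{bound on }|\zeta|&q_1q_2&q_2&q_1&p\\
\text{bound on the probability}&1&q_1&q_2&r
\end{array}
\]
The last column uses $0\le q_1+q_2-q_1q_2\le2p$. The table shows that $\zeta^2\le uu'$. Since $rp=q_1q_2$, it also shows that $\E\zeta^2\le4q_1q_2$. Using $u\ge q_1$ and $u'\ge q_2$, we obtain, for every value of $(A_i,B_j)$,
\[
\|U\|^2\le S,\qquad \|V\|^2\le3S,\qquad
\E\|V\|^2\le3\big(q_1\|a\|^2+q_2\|b\|^2+4q_1q_2\|d\|^2\big)\le12S .
\]
These three quantities sum to at most $16S$, and $\gamma/32=100/\delta^2$. By \eqref{eq:S}, $\|\Phi\|^2$ is therefore at least the quantity $N$ of Lemma~\ref{lem:hilbert}. That lemma gives
\[
\E\|\Phi\|^{-1}\le\frac{1-(1-\delta)r}{\|c\|}+\frac{(1-\delta)r}{\|c+\theta d\|}
=\E\,\big\|c+\theta\ind{i\in K}\,d\big\|^{-1},
\]
which is the value after the replacement.

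\emph{Replacing a singleton.}
This is the same computation with $b=d=0$ or with $a=d=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: positive part}

Let $\delta=\eps/2$ and $\kappa=\Cp(r_\eps,t_\eps)$. By Lemma~\ref{lem:dual}, there is an $r_\eps$-certificate $\nu$ with $\cost_{t_\eps}(\nu)=\kappa$. Form $T$ with $\gamma=3200/\delta^2$ and coefficients
\[
f(J,J')=\nu(J,J')\,\big((1-p)\delta r\big)^{-|J|}.
\]
We have
\[
\frac{9\gamma^2q_1q_2}{(1-p)^2\delta^2r^2}
=\frac{9\cdot3200^2\cdot64}{\eps^6(1-p)^2\,t}\le\frac1{t_\eps},
\]
so \eqref{eq:null} gives $\E_\cQ T\le\kappa$.

Since $\theta\ge1-p$ and $\nu\ge0$, the sum in \eqref{eq:planted} is at least $Z(K_{(1-\delta)r})$, where $Z$ is the function of Lemma~\ref{lem:sprinkle} with $u=\delta r$. Also $r_\eps+\delta r=(1-\delta)r$. That lemma therefore gives
\[
\E_{\cP_g}T^{-1/2}\le1\qquad\text{for every }g\in\cG .
\]
Put $y=\kappa^{-2/3}T$ and $\varphi=1\wedge(y/3)$. The arithmetic--geometric mean inequality gives $\frac13y+\frac23y^{-1/2}\ge1$, and hence $1-\varphi\le\frac23y^{-1/2}$. Thus $\E_\cQ\varphi\le\frac13\kappa^{1/3}$ and $\E_{\cP_g}(1-\varphi)\le\frac23\kappa^{1/3}$ for every $g\in\cG$. We conclude that $R\le\kappa^{1/3}$.\qed

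\section{Conditional Second Moment Method}\label{sec:negative}

We follow the division into complete and incomplete orbits in \cite[Section~5]{WXY}.

\subsection{Complete and incomplete orbits}

The likelihood ratio of one aligned pair is $L(a,b)=1+\rho\,\chi_1(a)\chi_2(b)$. Here $\chi_1$ and $\chi_2$ standardize the two Bernoulli variables, and
\[
\rho^2=\frac{(r-q_1q_2)^2}{q_1q_2(1-q_1)(1-q_2)}=\frac{t(1-p)^2}{(1-q_1)(1-q_2)}\le t .
\]
Also $L(1,1)=1/p$. Write $L_g=\prod_{i\in D_g}L(A_i,B_{g(i)})$ for the density of $\cP_g$ with respect to $\cQ$.

\begin{proposition}\label{prop:second}
For any two pairs $(g,\cF)$ and $(\tilde g,\tilde\cF)$,
\[
\E_\cQ\Big[L_gL_{\tilde g}\,\ind{H_g\in\cF}\,\ind{H_{\tilde g}\in\tilde\cF}\Big]
\le\sum_{J\in\cF\cap\tilde\cF}t^{|J|}\,\ind{g(J)=\tilde g(J)} .
\]
\end{proposition}

\begin{proof}
Regard $g$ and $\tilde g$ as matchings on $I\sqcup I'$. Their union is a multigraph whose components are paths and even cycles, a double edge counting as a cycle. The product $L_gL_{\tilde g}$ splits into nonnegative factors $L_C$, one for each component $C$, and these are independent under $\cQ$.

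Expand $L_C$ over subsets of the edges of $C$. A subset with a vertex of degree one has mean zero. So $\E_\cQ L_C=1$ for a path, and $\E_\cQ L_C=1+\rho^{2k}$ for a cycle with $2k$ edges.

Call a cycle \emph{complete} if all of its $2k$ entries equal $1$. Then
\[
\E_\cQ[L_C;\,C\text{ complete}]=(q_1q_2)^kp^{-2k}=t^k,
\qquad
\E_\cQ[L_C;\,C\text{ not complete}]=1+\rho^{2k}-t^k\le1 .
\]
Let $\mathbf J$ be the set of elements of $I$ that lie on complete cycles. By independence, $\E_\cQ[L_gL_{\tilde g};\mathbf J=J]\le t^{|J|}$ for each $J$. We always have $g(\mathbf J)=\tilde g(\mathbf J)$ and $\mathbf J\subset H_g\cap H_{\tilde g}$. Since the classes are monotone, the two indicators force $\mathbf J\in\cF\cap\tilde\cF$. Summing over the values of $\mathbf J$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: negative part}

Let $\pi$ attain $\kappa=\Cp(r,t)$, and put
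\[
L'=\frac{\mathsf M_r(\pi)}{\mathsf E_t(\pi)}\;\E_\pi\big[L_g\,\ind{H_g\in\cF}\big].
\]
Then $L'\le\E_\pi L_g$, because $\mathsf M_r(\pi)\le1\le\mathsf E_t(\pi)$. Moreover $\E_\cQ L'=\kappa$, and $\E_\cQ L'^2\le\kappa$ by Proposition~\ref{prop:second}. The minimax risk is at least the Bayes risk, so
\[
R\ge\E_\cQ\big[1\wedge\E_\pi L_g\big]\ge1-\E_\cQ|1-L'|
\ge1-\sqrt{\E_\cQ(1-L')^2}\ge1-\sqrt{1-\kappa}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Groups and Generating Functions of Unlabeled Sets}\label{sec:groups}

\begin{lemma}\label{lem:sym}
If $\cG=G$ is a permutation group, then for all $r\in(0,1)$ and $t>0$,
\[
\Cp(r,t)=\max_\phi\frac{(\E\,\phi(K_r))^2}{\mathsf S_t(\phi)},
\qquad
\mathsf S_t(\phi)=\sum_{J\subset I}\frac{t^{|J|}\phi(J)^2}{|GJ|},
\]
where $\phi$ ranges over the nonzero, nonnegative, decreasing, $G$-invariant functions.
\end{lemma}

\begin{proof}
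The ratio is unchanged by scaling, so we may assume $\phi(\emptyset)=1$. Given $\phi$, take $g$ uniform in $G$. Independently, take $\cF=\{\phi\ge z\}$ with $z$ uniform in $(0,1)$. This scheme has mass $\E\phi(K_r)$, and $\omega(J,J')=\phi(J)\ind{J'\in GJ}/|GJ|$. By \eqref{eq:energy}, its energy is $\mathsf S_t(\phi)$.

Conversely, given a scheme $\pi$, let $\phi(J)=\Prob(\sigma(J)\in\cF)$, where $\sigma$ is uniform in $G$ and independent of $\cF$. This function is invariant and decreasing, and $\E\phi(K_r)=\mathsf M_r(\pi)$. For each orbit $O=GJ_0$, we have $\sum_{J,J'\in O}\omega(J,J')=|O|\,\phi(J_0)$. Cauchy--Schwarz then gives $\sum_{J,J'\in O}\omega(J,J')^2\ge\phi(J_0)^2$. Hence $\mathsf E_t(\pi)\ge\mathsf S_t(\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
(a) Taking $\phi=\mathbf 1_\cF$ shows that $\Cp(r,t)\ge\Prob(K_r\in\cF)^2/\mathsf Z_\cF(t)$. Both impossibility statements follow from Theorem~\ref{thm:main}.

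For the converses, let $\phi$ attain $\Cp(r_\eps,t_\eps)$, with $\phi(\emptyset)=1$. Put $a=\E\phi(K_{r_\eps})$ and $b=\mathsf S_{t_\eps}(\phi)$. Then $a\le1\le b$, and Theorem~\ref{thm:main} gives $a^2/b\ge R^3$. Hence $a^2\ge R^3$ and $b\le R^{-3}$. The invariant monotone class $\cF=\{\phi\ge a/2\}$ satisfies
\[
\Prob(K_{r_\eps}\in\cF)\ge\max\{a/2,\ 2a-1\},\qquad
\mathsf Z_\cF(t_\eps)\le1+\frac{4(b-1)}{a^2}.
\]
It is therefore small if $R=\Omega(1)$, and negligible if $R\to1$.

(b) Let $\phi$ be as in Lemma~\ref{lem:sym}, let $K=K_{r_\eps}$, and let $x=c_\eps/p$, so that $xr_\eps\le t_\eps$. Since $\phi$ is decreasing,
\[
\E\big[\phi(K)^2W_x(K)\big]\le\sum_J\frac{x^{|J|}}{|GJ|}\,r_\eps^{|J|}\phi(J)^2\le\mathsf S_{t_\eps}(\phi).
\]
By Cauchy--Schwarz, $(\E\phi(K))^2\le\mathsf S_{t_\eps}(\phi)\,\Psi(r_\eps,x)$. So $\Cp(r_\eps,t_\eps)\le\Psi(r_\eps,c_\eps/p)$, which gives the upper bound.

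For the lower bound, let $u=\eps r$ and $x=t/u=1/(\eps p)$, and take $\phi(J)=\E[1/W_x(J\cup K_u)]$. Then $\E\phi(K_r)\ge\Psi((1+\eps)r,x)$. By Jensen's inequality and the change of measure used in Lemma~\ref{lem:sprinkle},
\[
\mathsf S_t(\phi)\le\sum_J\frac{x^{|J|}}{|GJ|}\;\E\,\frac{\ind{J\subset K_u}}{W_x(K_u)^2}
=\E\,\frac1{W_x(K_u)}\le1 .
\]
Hence $\Cp(r,t)\ge\Psi((1+\eps)r,x)^2$.
\end{proof}

\section{Two Examples}\label{sec:examples}

There are at most $4^v$ unlabeled trees on $v$ vertices. Choose a spanning tree and then the remaining edges, and use $v^h/h!\le e^v$. This shows that the number of unlabeled connected graphs with $v$ vertices and $k$ edges is at most
\begin{equation}\label{eq:count}
4^v\binom{v^2}{k-v+1}\le11^v\,v^{k-v+1}.
\end{equation}
We also use the following fact. If objects have nonnegative weights $w_i$ with $\sum_iw_i=o(1)$, then the multisets of these objects have total weight $\prod_i(1-w_i)^{-1}=1+o(1)$.

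\subsection{Proof of Corollary~\ref{cor:overlap}}

By \cite{AS} and \cite[Section~2.1]{DD}, the function $\varrho$ is continuous and equals $1$ on $(0,1]$. For $\lambda>1$, with high probability a densest subgraph contains a positive fraction of all vertices. Note that $(2-\beta)/\alpha>1$.

\emph{Impossibility.}
Fix $\varrho(\lambda)<\varrho'<(2-\beta)/\alpha$. Let $g$ be uniform. Let $\cF$ consist of the subsets of $D_g$ all of whose subgraphs have edge-to-vertex ratio at most $\varrho'$. The mass of this scheme tends to $1$.

If $J$ spans $v$ vertices and has $N_J$ copies in the complete graph on $[n]$, then $\omega(J,J')\le(m/n)^v/N_J$ for each copy $J'$. By \eqref{eq:energy}, the energy is at most $\sum t^k(m/n)^{2v}$, summed over the unlabeled graphs in the class, where $k$ counts edges and $v\le m$ counts non-isolated vertices. This weight is multiplicative over components. So it suffices to show that the connected graphs have total weight $o(1)$.

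By \eqref{eq:count}, trees contribute at most $\sum_{v\ge2}11^vt^{v-1}=o(1)$, since $t=n^{\alpha-\beta+o(1)}$. Because $mt=\lambda/p$, the other connected graphs contribute at most
\[
\sum_{v\ge3}\ \sum_{v\le k\le\varrho'v}v\,11^v\,(mt)^k\,(m/n^2)^v
\le\sum_{v\ge3}n^{(\alpha\varrho'-2+\beta+o(1))v}=o(1).
\]
Thus $\Cp(r,t)\to1$, and $R\to1$.

\emph{Detection.}
Choose $\eps$ and $\varrho'$ with $\varrho((1-\eps)\lambda)>\varrho'>(2-\beta)/\alpha$. There is a constant $a>0$ for which the following holds with probability $1-\eta$, where $\eta=o(1)$: for some $v\in[am,m]$, the graph $K_{r_\eps}$ contains $k_v=\lceil\varrho'v\rceil$ edges inside a set of $v$ vertices.

Let $\mathcal D$ consist of the pairs $(J,J')$ in which $J$ is an edge set of this kind and $J'$ is isomorphic to $J$. Put $\nu(J,J')=r_\eps^{|J|}$ on $\mathcal D$, put $\nu(\emptyset,\emptyset)=\eta$, and let $\nu$ vanish elsewhere. For decreasing $\phi$, we can bound $\phi(K_{r_\eps})$ by $\phi(J)$ if $K_{r_\eps}$ contains such a set $J$, and by $\phi(\emptyset)$ otherwise. So $\nu$ is an $r_\eps$-certificate. Since $r_\eps^2/t_\eps=O(p/m)$,
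\[
\cost_{t_\eps}(\nu)
\le\eta^2+\sum_{am\le v\le m}\binom nv n^v\binom{v^2}{k_v}\,O(p/m)^{k_v}
\le\eta^2+\sum_{v\ge am}n^{(2-\beta-\alpha\varrho'+o(1))v}=o(1).
\]
Lemma~\ref{lem:dual} and Theorem~\ref{thm:main} give $R\to0$.\qed

\subsection{Proof of Corollary~\ref{cor:collection}}

\emph{Impossibility.}
Let $\tau>\tau_*$, so that $nr\to0$. Put $\ell=\lceil\log(Mn)\rceil$. By Cayley's formula, the expected number of trees with $\ell$ edges in $K_r$ is at most $eMn(enr)^\ell=o(1)$. So with high probability $K_r$ lies in the class $\cF$ of graphs whose components have at most $v_0=\ell\wedge n$ vertices.

We have $v_0t\to0$. By \eqref{eq:count}, the unlabeled connected graphs on at most $v_0$ vertices have total weight at most
\[
\sum_{k\ge1}(k+1)\,11^{k+1}(v_0t)^k=o(1).
\]
An unlabeled member of $\cF$ is determined by a multiset of nonempty multisets of such graphs. Hence $\mathsf Z_\cF(t)\to1$, and $R\to1$ by Theorem~\ref{thm:group}(a).

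\emph{Detection.}
Let $\tau<\tau_*$ and $\eps=1/2$. Suppose first that $\tau<\beta\wedge1$. Fix $\tau<\tau'<\beta\wedge1$, and set $v=\lceil n^{\tau'}\rceil$ and $k=\lceil v\log n\rceil$. A given graph on $[v]$ with $k$ edges is contained in none of the $M$ graphs of $K_{r_\eps}$ with probability at most $\exp(-Mr_\eps^k)=\exp(-M^{1-o(1)})$. By a union bound, with high probability $K_{r_\eps}$ contains a copy of every such graph.

Any invariant monotone class with $\Prob(K_{r_\eps}\in\cF)=\Omega(1)$ must then contain all of them. Consequently
\[
\mathsf Z_\cF(t_\eps)\ge\frac1{v!}\binom{\binom v2}{k}\,t_\eps^k=n^{(\tau'-\tau-o(1))k}\to\infty .
\]
No subsequence admits a small class, so $R\to0$ by Theorem~\ref{thm:group}(a).

In the remaining case, $\beta\le\tau<1-\alpha$. Then $\log|G|=O(Mn\log n)$, while $|K_{r_\eps}|\ge Mn^{1+\Omega(1)}$ with high probability. With $x=c_\eps/p\to\infty$, we get $W_x(K_{r_\eps})\ge x^{|K_{r_\eps}|}/|G|\to\infty$ in probability. Theorem~\ref{thm:group}(b) gives $R\to0$.\qed

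\section{Conclusion and Open Questions}

For binary data, conditioning the intersection graph to lie in a monotone class locates the detection threshold up to a universal constant, for every set of alignments. Finding the order of a threshold is thereby reduced to a counting problem. Three questions remain.
\begin{enumerate}
\item \emph{General weights.} Lemma~\ref{lem:hilbert} does not refer to binary entries, but Lemma~\ref{lem:sprinkle} needs nonnegative coefficients. What replaces monotonicity for an arbitrary joint law of edge weights?
\item \emph{Fixed points.} In $W_x$, the orbit size $|GJ|$ is the index of the setwise stabilizer of $J$. Can one use the pointwise stabilizer instead, at the cost of a constant in the threshold? This would mean that orbits of length at least two never affect its order.
\item \emph{The best constant.} How large can $c_\eps$ be in Theorem~\ref{thm:main}, in particular when $p$, $s_1$ and $s_2$ all tend to zero?
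\end{enumerate}

\appendix

\section{Supplementary Proofs}

\subsection{Proof of Lemma~\ref{lem:hilbert}}\label{app:hilbert}

If $c=0$, the right side is infinite. Otherwise we may scale so that $\|c\|=1$. Put $w^2=\E\|V\|^2$ and
\[
\psi=\delta+\frac{1-\delta}{\|c+U/(1-\delta)\|}.
\]
We must show that $\E N^{-1/2}\le\E\psi$. We use three lower bounds:
\begin{equation}\label{eq:psi}
\psi\ge\frac1{1+\|U\|},\qquad \psi\ge\delta,\qquad \psi\ge1-\langle c,U\rangle-\|U\|^2 .
\end{equation}
The first follows from the convexity of $x\mapsto1/x$ and the triangle inequality. The third follows from $(1+x)^{-1/2}\ge1-x/2$ and $\delta\le1/2$.

If $w>\delta/2$, then $N\ge2(1+\|U\|^2)\ge(1+\|U\|)^2$. The first bound in \eqref{eq:psi} then gives $N^{-1/2}\le\psi$.

Now let $w\le\delta/2$. We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
N^{-1/2}\le\psi-\langle c,V\rangle+\frac{\|V\|^2-w^2}{\delta}.
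\end{equation}
The last two terms have mean zero, so the claim proves the lemma. Write $\ell^2=\|U\|^2+\|V\|^2$.

\medskip\noindent\textbf{Case 1: $\ell\ge1/5$.}
Here $N\ge4/\delta^2$, so the left side of \eqref{eq:pointwise} is at most $\delta/2$. We also have $-\|V\|+\|V\|^2/\delta\ge-\delta/4$ and $w^2/\delta\le\delta/4$. Since $\psi\ge\delta$, the right side is at least $\delta/2$.

\medskip\noindent\textbf{Case 2: $\ell<1/5$.}
Put $m=\langle c,U+V\rangle$ and $z=\|U\|^2+w^2/\delta$. Then $m^2\le2\ell^2$, so $|m|<0.3$. Also $0\le z\le\frac1{25}+\frac18<0.2$. By the third bound in \eqref{eq:psi}, the right side of \eqref{eq:pointwise} is at least $1-m-z\ge1/2$. Next,
\[
N\ge(1+m)^2+\frac{100}{\delta^2}(\ell^2+w^2),
\qquad
(1+m)(1-m-z)\ge1-m^2-2z .
\]
Using $x^2\ge2x-1$, we find
\[
N(1-m-z)^2\ge1-2m^2-4z+\frac{25}{\delta^2}(\ell^2+w^2)\ge1 ,
\]
because $2m^2+4z\le8\ell^2+4w^2/\delta$. Hence $N^{-1/2}\le1-m-z$, which proves \eqref{eq:pointwise}.\qed

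\subsection{Proof of Corollary~\ref{cor:threshold}}

We first show that, for $r<1/2$ and $t\le1$,
\begin{equation}\label{eq:amplify}
\Cp(2r,9t)\le\Cp(r,t)^2 .
\end{equation}
Let $\nu$ be an $r$-certificate of least cost, and define
\[
\nu_2(J,J')=\sum_{J_1\cup J_2=J,\ J_1'\cup J_2'=J'}\nu(J_1,J_1')\,\nu(J_2,J_2').
\]
Apply \eqref{eq:cert} to $\phi(J_1\cup J_2)$, once in each variable. Since the union of two independent copies of $K_r$ has density at most $2r$, this shows that $\nu_2$ is a $2r$-certificate. The sum defining $\nu_2(J,J')$ has at most $9^{|J|}$ terms, and $t^{-|J|}\le t^{-|J_1|-|J_2|}$ in each of them. Cauchy--Schwarz gives $\cost_{9t}(\nu_2)\le\cost_t(\nu)^2$. Now \eqref{eq:amplify} follows from Lemma~\ref{lem:dual}.

Put $\kappa(u)=\Cp(pu,u)$ for $0<u\le1$. This function is continuous and nonincreasing. Taking $\cF=\{\emptyset\}$ shows that $\kappa(u)\to1$ as $u\to0$. So $t_*$ is well defined, and $\kappa(t_*)=1/2$ if $t_*<1$. By \eqref{eq:amplify}, $\kappa(9u)\le\kappa(u)^2$ whenever $9u\le1$.

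Apply Theorem~\ref{thm:main} with $\eps=1/2$. With $c_1=10^{-10}/256$, it gives
\[
1-\sqrt{1-\kappa(t)}\le R\le\kappa(c_1t)^{1/3}.
\]
Let $j\ge1$ be an integer. If $t\le9^{-j}t_*$, then $\kappa(t)\ge2^{-2^{-j}}$. If $c_1t\ge9^jt_*$, then $t_*<1$ and $\kappa(c_1t)\le2^{-2^j}$. Choose $j$ large in terms of $\eta$, and take $C_\eta=9^j/c_1$.\qed

\end{document}
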